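# Minimax Average Loss under Non-Geometric Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Average loss compares the rewards an agent collects with the best discounted return available from each state it visits. Under geometric discounting, it can be driven to zero in every finite Markov Decision Process. This paper determines what can be guaranteed under other discounts, with rewards in $[0,1]$ and discount weights that sum to one. For every finite-horizon discount, the minimax average loss is attained by a Bellman equation in which one convex function, independent of the environment, replaces the discount factor. A variant of Model-based Interval Estimation approaches this loss in unknown environments, in time polynomial in their size, the horizon and the inverse accuracy. For nonincreasing weights, the minimax loss is below $1/e$. The constant is sharp: hyperbolic discounts approach it as their horizon grows, while the worst-case loss of planning with the best fixed discount factor approaches 1.

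## 1. Introduction

An agent that learns along a single trajectory of a Markov Decision Process (MDP) may be unable to undo its early choices. It is therefore reasonable to judge it against what was available from the states it actually reached. Strehl and Littman (2005) formalized this idea as *average loss*, and showed that Model-based Interval Estimation (MBIE) makes it small in polynomial time.

Their definition uses geometric discounting, but it makes sense for any weighting of the future. One might compare the agent with the best plan for the next hundred steps, or with the best plan under hyperbolic discounting. The best plans of successive timesteps then conflict, and even an agent that knows the MDP must disappoint some of them. This paper asks how much average loss is unavoidable, and how an agent should act to lose no more.

We give four answers. Throughout, MDPs are finite, rewards lie in $[0,1]$, and the weights $w_0,w_1,\dots$ sum to one.

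1. If the weights have finite horizon, the minimax average loss $\lambda(w)$ is the value of a problem with a single scalar state. It is attained by acting greedily for a Bellman equation with a convex *discount curve* in place of the discount factor (Proposition 1). The curve depends only on $w$ and can be approximated in polynomial time (Proposition 2). Infinite horizons are handled to any accuracy by truncation.
2. The agent need not know the MDP. Interval estimation with this curve reaches loss $\lambda(w)+\epsilon$, with high probability, after $\tilde O(|S|^2|A|H^2/\epsilon^2)$ steps, where $H$ is the effective horizon (Proposition 3).
3. Every nonincreasing discount has $\lambda(w)\le\prod_k(1-w_k)<1/e$, by way of an explicit curve. Long hyperbolic discounts show that $1/e$ is optimal (Proposition 4). For these discounts, planning with any fixed discount factor has worst-case loss close to 1 (Proposition 5).
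4. An agent can be guaranteed a fraction $\theta$ of its benchmark exactly when $\theta w_k\le(1-\gamma)\gamma^k$ for some $\gamma$ and all $k$ (Proposition 6). In particular, average loss can vanish in all MDPs only under geometric discounting.

## 2. Notation

An MDP $M=\langle S,A,P,R\rangle$ has finite state and action sets. Taking action $a$ in state $s$ yields a reward in $[0,1]$ with mean $R(s,a)$, and leads to $s'$ with probability $P(s,a,s')$. For a function $f$ on $S$, let $(Pf)(s,a)=\sum_{s'}P(s,a,s')f(s')$. A trajectory is written $s_1,a_1,r_1,s_2,\dots$. Policies may be randomized and may depend on the history.

A *weight sequence* is a nonnegative sequence $w=(w_0,w_1,\dots)$ with sum at most one. It is a *discount* if its sum is one, and it has *horizon* $H\ge1$ if $w_k=0$ for all $k\ge H$. Let $\tau_H=\sum_{k\ge H}w_k$, and let $w^H$ be $w$ with these tail weights set to zero. The optimal value is
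$$V_w(s)=\sup_\pi E\Big[\sum_{k\ge0}w_kr_{k+1}\;\Big|\;s_1=s\Big].$$
The geometric discounts are $g^\gamma_k=(1-\gamma)\gamma^k$ for $0\le\gamma<1$. We write $x^+=\max\{x,0\}$.

## 3. Performance Metrics

Kakade (2003) evaluated a learner by counting the timesteps at which its expected future return is far from optimal. Strehl and Littman (2005) used realized returns instead, and averaged over the run. The following is their definition with general weights.

**Definition 1** *For a discount $w$, the **average loss** of a run of $T$ steps is*
$$l_T=\frac1T\sum_{t=1}^T\Big(V_w(s_t)-\sum_{i=t}^Tw_{i-t}r_i\Big).$$

For $w=g^\gamma$, this is their quantity multiplied by $1-\gamma$. It is convenient to work with
$$L_T=\frac1T\sum_{t=1}^T\big(V_w(s_t)-r_t\big),$$
which we define for every weight sequence. For a discount, exchanging sums gives $l_T-L_T=\frac1T\sum_{i\le T}\tau_ir_i$. Hence, for every $H$,
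$$0\le l_T-L_T\le \tau_H+H/T. \tag{1}$$
In the geometric case, $TL_T$ is the $\gamma$-regret of Liu and Su (2020). Its optimal rate is now well understood (He et al., 2021; Zamir et al., 2026).

Work on other discounts has mostly asked different questions. Strotz (1955) showed that only geometric weights make the plans of successive timesteps agree. Lattimore and Hutter (2011), whose results are the closest to ours, extended this characterization. They also showed that an agent that replans at every step can postpone its reward forever, and bounded this agent's loss, as judged at time zero, by a sum of distances between successive discount vectors. Kleinberg and Oren (2014) studied the cost of such replanning in graphs. Another approach seeks an equilibrium among the agent's successive selves (Lattimore & Hutter, 2011; Bayraktar et al., 2023). Fedus et al. (2019) estimate hyperbolic values by mixing geometric ones.

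We optimize over all behavior and give every timestep an equal say. We know of no earlier study of the resulting quantity.

**Definition 2** *The **minimax average loss** of a weight sequence $w$ is*
$$\lambda(w)=\sup_{M,s_1}\ \inf_\pi\ \limsup_{T\to\infty}E[L_T].$$

Here the policy may depend on $M$. Section 5 shows that this knowledge does not change the value. An MDP with zero rewards shows that $\lambda(w)\ge0$. Since $V_{w^H}\le V_w\le V_{w^H}+\tau_H$,
$$\lambda(w^H)\le\lambda(w)\le\lambda(w^H)+\tau_H. \tag{2}$$
Finally, $\lambda(g^\gamma)=0$. Indeed, with $V=V_{g^\gamma}$, a stationary optimal policy satisfies $(1-\gamma)E[V(s_t)-r_t]=\gamma E[V(s_{t+1})-V(s_t)]$, and the right side telescopes.

## 4. Average Loss & Discount Curves

This section determines $\lambda(w)$ for a weight sequence of horizon $H$. A single kind of object supplies both the best policy and the hardest MDP.

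### 4.1. Properties of Discount Curves

**Definition 3** *A **discount curve** is a convex, nondecreasing, 1-Lipschitz function $\Gamma$ on $[0,H]$ with $\Gamma(0)=0$. Its Bellman equation in an MDP is*
$$V(s)=\min\Big\{H,\ \max_a\big[R(s,a)+(P\,\Gamma(V))(s,a)\big]\Big\}. \tag{3}$$

The right side is a continuous, monotone map of $[0,H]^S$ into itself. Its iterates from zero therefore increase to a solution, which we call $V_\Gamma$. A policy is *$\Gamma$-greedy* if it always maximizes the bracket with $V=V_\Gamma$.

Apart from the cap at $H$, the choice $\Gamma(z)=\gamma z$ gives the usual equation. Nonlinear recursions of this kind go back to Koopmans (1960). Alexander and Brown (2010) used one to imitate hyperbolic discounting, and van Hasselt et al. (2019) proposed the general form $r+\Gamma(v)$ as a design space for algorithms. Our contribution is to show that the convex members of this family contain a minimax policy.

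To evaluate a curve, consider a saver with funds $z$, who must set aside $\Gamma(z')$ to have funds $z'$ at the next step and may consume the rest. The amount left over when funds are held constant is
$$b(z)=z-\Gamma(z).$$

**Definition 4** *A **plan** from $z$ consists of numbers $c_0,\dots,c_{H-1}\in[0,1]$ and $z_0,\dots,z_H\in[0,H]$ such that $z_0=z$ and*
$$c_k+\Gamma(z_{k+1})\le z_k\qquad(0\le k<H). \tag{4}$$
*Its value is $\sum_kw_kc_k$. Let $U_\Gamma(z)$ be the largest value of a plan from $z$. The **gap** at $z$ is $G_\Gamma(z)=U_\Gamma(z)-b(z)$.*

**Lemma 1** *The function $U_\Gamma$ is nondecreasing, concave and continuous, and $U_\Gamma(H)=\sum_kw_k$. If $\Gamma\le\Gamma'$, then $U_\Gamma\ge U_{\Gamma'}$.*

**Proof:** The set of all plans, with $z_0$ free, is compact and convex, and it contains a plan from every $z$. So $U_\Gamma$ is concave and upper semicontinuous, and hence continuous on $[0,H]$. Raising $z_0$ or lowering $\Gamma$ preserves Equation 4. Since $\Gamma(z)\le z$, the choice $c_k=1$, $z_k=H-k$ is a plan from $H$. □

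The next lemma shows that a saver with funds $V_\Gamma(s)$ can do at least as well as any policy started at $s$.

**Lemma 2** *In every MDP, $V_w(s)\le U_\Gamma(V_\Gamma(s))$ for all states $s$.*

**Proof:** Let $V^j$ and $U^j$ denote $V_w$ and $U_\Gamma$ for the shifted weights $(w_j,w_{j+1},\dots)$. We prove $V^j\le U^j(V_\Gamma)$ by downward induction. Both sides vanish for $j=H$.

Let $j<H$. If $V_\Gamma(s)=H$, then $U^j(V_\Gamma(s))=\sum_{k\ge j}w_k\ge V^j(s)$. Otherwise, fix any action $a$ and let $z'=(PV_\Gamma)(s,a)$. Convexity of $\Gamma$ and Equation 3 give
$$R(s,a)+\Gamma(z')\le V_\Gamma(s).$$
The saver can thus consume $R(s,a)$ and continue with an optimal plan from $z'$, whose last step has weight zero and can be dropped. Therefore
$$
\begin{aligned}
U^j(V_\Gamma(s))&\ge w_jR(s,a)+U^{j+1}(z')\\
&\ge w_jR(s,a)+\big(P\,U^{j+1}(V_\Gamma)\big)(s,a)\\
&\ge w_jR(s,a)+(PV^{j+1})(s,a).
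\end{aligned}
$$
The second step uses concavity of $U^{j+1}$, and the third uses the induction hypothesis. The maximum of the last line over $a$ is $V^j(s)$. □

### 4.2. Gaps and Average Loss

A curve whose gap is small everywhere yields a good policy.

**Lemma 3** *In every MDP and from every start state, a $\Gamma$-greedy policy has $E[L_T]\le\max_zG_\Gamma(z)+H/T$.*

**Proof:** Let $\alpha=\max_zG_\Gamma(z)$ and $v_t=V_\Gamma(s_t)$. Lemma 2 gives $V_w(s_t)\le\alpha+v_t-\Gamma(v_t)$. Greediness gives $E[v_t]\le E[r_t+\Gamma(v_{t+1})]$. Thus
$$E[V_w(s_t)-r_t]\le\alpha+E[\Gamma(v_{t+1})-\Gamma(v_t)].$$
Summing over $t$ proves the claim. □

Conversely, a gap that is large throughout an interval yields a hard MDP, provided the plans stay in that interval.

**Lemma 4** *Let $I\subseteq[0,H]$ be a nonempty closed interval. Suppose that from every $z\in I$ there is a plan with all $z_k\in I$ and value at least $b(z)+\alpha$. Then, for every $\xi>0$, there are a deterministic communicating MDP and a start state such that $L_T\ge\alpha-\xi$ for every trajectory and every $T$.*

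**Proof:** The states are the points $\min I+j\xi$, $j=0,1,\dots$, that lie in $I$. The start state is $\min I$. A move from $z$ to $z'$ is allowed when $\Gamma(z')\le z+\xi$, and its reward is
$$\min\{1,\ z+\xi-\Gamma(z')\}.$$
There is one action for each target $z'$, and a disallowed action acts like the move from $z$ to itself. All moves with $z'\le z+\xi$ are allowed, so the MDP is communicating.

Take the assumed plan from a state $z$, and round each $z_k$ down to a state $\bar z_k$. Then $c_k+\Gamma(\bar z_{k+1})\le\bar z_k+\xi$. The rounded path is therefore allowed and earns at least $c_k$ at step $k$. It follows that $V_w(z)\ge z-\Gamma(z)+\alpha$.

Along any trajectory, $r_t\le s_t+\xi-\Gamma(s_{t+1})$. Hence
$$V_w(s_t)-r_t\ge\alpha-\xi+\Gamma(s_{t+1})-\Gamma(s_t).$$
Sum over $t$ and use $\Gamma(s_{T+1})\ge\Gamma(s_1)$. □

### 4.3. Reduction to the Best Curve

We now show that these two bounds meet. Fix a target $\alpha\ge0$. Roughly, we raise the curve wherever its gap falls short of $\alpha$. For a curve $\Gamma$, define
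$$\varphi(y)=y+\alpha-U_\Gamma(y),\qquad (F\Gamma)(z)=\Big(\min_{z\le y\le H}\varphi(y)\Big)^+ .$$
Note that $G_\Gamma=\alpha+\Gamma-\varphi$.

By Lemma 1, $\varphi$ is continuous and convex, and it increases at rate at most one. If $y^*$ minimizes $\varphi$, then $(F\Gamma)(z)=\varphi(\max\{z,y^*\})^+$. So $F\Gamma$ is convex, nondecreasing and 1-Lipschitz, and it is a discount curve whenever $(F\Gamma)(0)=0$. Lemma 1 also shows that $\Gamma\le\Gamma'$ implies $F\Gamma\le F\Gamma'$.

**Lemma 5** *Let $\Gamma$ be a discount curve with $\Gamma\le F\Gamma$.*

*(a) If $(F\Gamma)(0)>0$, then $G_\Gamma\le\alpha$ everywhere.*

*(b) If $(F\Gamma)(0)=0$ and $F\Gamma\le\Gamma+\eta$, then the hypothesis of Lemma 4 holds with $\alpha-\eta$ in place of $\alpha$. In particular, $\lambda(w)\ge\alpha-\eta$.*

**Proof:** In case (a), $\varphi$ is positive everywhere, so $\Gamma\le F\Gamma\le\varphi$.

In case (b), $\varphi\le0$ somewhere, while $\varphi(H)=H+\alpha-\sum_kw_k\ge0$. Let $z_-$ be the largest zero of $\varphi$, and let $I=[z_-,H]$. On $I$, the function $\varphi$ is nonnegative and hence, by convexity, nondecreasing. Thus $F\Gamma=\varphi$ on $I$. This gives $G_\Gamma\ge\alpha-\eta$ on $I$, and also $\Gamma(z_-)=0$.

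In an optimal plan from $z\in I$, replace each $z_k$ by $\max\{z_k,z_-\}$. This leaves $\Gamma(z_k)$ unchanged, so Equation 4 still holds. The new plan stays in $I$ and has the same value. □

**Proposition 1** *For every weight sequence $w$ of horizon $H$,*
$$\lambda(w)=\min_\Gamma\ \max_{0\le z\le H}G_\Gamma(z),$$
*where the minimum is over discount curves. For a minimizing curve, greedy policies have $E[L_T]\le\lambda(w)+H/T$ in every MDP. For every $\epsilon>0$, there are a deterministic communicating MDP and a start state such that $L_T\ge\lambda(w)-\epsilon$ for every trajectory and every $T$.*

**Proof:** Let $\alpha^*=\inf_\Gamma\max_zG_\Gamma(z)$. Lemma 3 gives $0\le\lambda(w)\le\alpha^*$. If $\alpha^*=0$, a one-state MDP with zero reward supplies the lower bound.

Otherwise, fix $0\le\alpha<\alpha^*$, and set $\Gamma_0=0$ and $\Gamma_{n+1}=F\Gamma_n$. We claim that each $\Gamma_n$ is a curve with $\Gamma_n\le F\Gamma_n$. This is clear for $n=0$. If it holds for $n$, then case (a) of Lemma 5 is excluded because $\alpha<\alpha^*$. So $\Gamma_{n+1}$ is a curve, and monotonicity of $F$ gives $\Gamma_{n+1}\le F\Gamma_{n+1}$.

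The curves $\Gamma_n$ are bounded, 1-Lipschitz and nondecreasing in $n$, so they converge uniformly. For any $\eta>0$, case (b) of Lemma 5 therefore applies for large $n$. Taking $\alpha$ close to $\alpha^*$ and $\eta,\xi$ small in Lemma 4 proves that $\lambda(w)=\alpha^*$, and provides the required MDPs.

It remains to show that the infimum is attained. By the Arzelà–Ascoli theorem, some minimizing sequence $\Gamma'_n$ converges uniformly to a curve $\Gamma$. Fix $z>0$. The plan $c_k=0$, $z_k=2^{-k}z$ satisfies Equation 4 strictly. Mix it, with weight $\eta\in(0,1)$, into an optimal plan for $\Gamma$ from $z$. The mixture also satisfies Equation 4 strictly, so it is a plan for $\Gamma'_n$ when $n$ is large. Consequently,
$$(1-\eta)U_\Gamma(z)\le\liminf_nU_{\Gamma'_n}(z)\le z-\Gamma(z)+\alpha^*.$$
Letting $\eta\to0$ gives $G_\Gamma(z)\le\alpha^*$, and continuity covers $z=0$. Lemma 3 now gives the claim about greedy policies. □

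**Example.** For the two-step window $w=(\frac12,\frac12)$, we have $\lambda(w)=\frac16$. An optimal curve is $\Gamma(z)=\frac12(z-\frac13)^+$. Every plan from $z$ has $c_0+\frac12c_1\le z+\frac16$ and $c_1\le1$, so
$$U_\Gamma(z)\le\min\{z+\tfrac16,\ \tfrac z2+\tfrac13\}=b(z)+\tfrac16.$$
For the lower bound, take two states. The first leads to the second with reward 0. In the second, the agent may stay for reward $\frac23$ or return for reward 1. The values of the two states are $\frac12$ and $\frac56$, and both cycles lose $\frac16$ per step.

The iteration in the proof can be made effective.

**Proposition 2** *Given rational weights of horizon $H$ and $\epsilon\in(0,1)$, one can compute a piecewise linear curve $\Gamma$ and a number $\alpha$ such that*
$$\lambda(w)\le\max_zG_\Gamma(z)\le\alpha\le\lambda(w)+\epsilon,$$
*in time polynomial in $H$, $1/\epsilon$ and the length of the input.*

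**Proof:** Let $h=1/\lceil6/\epsilon\rceil$, and call the multiples of $h$ in $[0,H]$ grid points. Fix $\alpha$ and start with $\Gamma=0$. We store $\Gamma$ as a maximum of affine functions and maintain $\Gamma\le F\Gamma$. Equation 4 is then a system of linear inequalities, so each value of $F\Gamma$ is found by a linear program.

If $(F\Gamma)(0)>0$, accept $\alpha$. By Lemma 5(a), $G_\Gamma\le\alpha$. If instead $(F\Gamma)(0)=0$ and $F\Gamma\le\Gamma+4h$ at all grid points, reject $\alpha$. Then $F\Gamma\le\Gamma+5h$ everywhere, and Lemma 5(b) gives $\alpha\le\lambda(w)+5h$.

In the remaining case, interpolate $F\Gamma$ linearly on the grid and round the slopes down to multiples of $h/H$, keeping the value zero at the origin. The result is a curve $\Gamma'$ within $h$ of $F\Gamma$. Replace $\Gamma$ by $\max\{\Gamma,\Gamma'-h\}$ and repeat. The new curve lies between $\Gamma$ and $F\Gamma$, so the invariant is preserved. It has risen by at least $2h$ at some grid point, so there are $O(H^2/h^2)$ rounds. The rounding keeps all coefficients of polynomial length.

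Run this procedure for $\alpha=0,h,2h,\dots$, and return the first accepted value with its curve. That value is at most $\lambda(w)+6h$. □

## 5. Interval Estimation with a Discount Curve

We now remove the assumption that the MDP is known. Equation 3 need not be a contraction, so the usual discounted analysis is unavailable. Instead, we keep optimistic values that only decrease, and update one state per step. This device is taken from the incremental learners of Strehl et al. (2006) and Efroni et al. (2019).

### 5.1. Description of the Algorithm

The confidence intervals have the same form as those of MBIE. For a pair tried $n\ge1$ times, let $\hat R$ and $\hat P$ be its empirical reward and transition vector. Set
$$\delta_n=\frac{\delta}{8|S||A|n^2},\qquad \epsilon^R_n=\sqrt{\frac{\ln(2/\delta_n)}{2n}},\qquad \epsilon^P_n=\sqrt{\frac{2\ln(2^{|S|}/\delta_n)}{n}}.$$
Let $CI$ be the set of probability vectors within $L_1$ distance $\epsilon^P_n$ of $\hat P$.

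Weissman et al. (2003) proved that the empirical distribution of $n$ independent samples on $S$ has $L_1$ error at least $x$ with probability at most $2^{|S|}e^{-nx^2/2}$. Combine this with Hoeffding's inequality and a union bound. With probability at least $1-\delta/2$, all intervals are then *consistent*: for all pairs and all $n$, $|\hat R-R|\le\epsilon^R_n$ and $P(s,a,\cdot)\in CI$.

The algorithm starts with $V_1\equiv H$. At step $t$, it sets $Q_t(a)=H$ for each action not yet tried in $s_t$. For every other action it sets
$$Q_t(a)=\hat R(s_t,a)+\epsilon^R_n+\max_{\tilde P\in CI}\sum_{s'}\tilde P(s')\,\Gamma(V_t(s')).$$
It takes an action $a_t$ that maximizes $Q_t$, and sets $V_{t+1}(s_t)=\min\{V_t(s_t),Q_t(a_t)\}$. All other values stay the same.

### 5.2. Average Loss of the Algorithm

**Proposition 3** *Let $w$ be any discount, let $H\ge1$, and let $\Gamma$ be a curve whose gap for $w^H$ is at most $\alpha$ everywhere. For every MDP, start state and $T$, with probability at least $1-\delta$, the algorithm has*
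$$l_T\le\alpha+2\tau_H+O\left(H\sqrt{\frac{|S||A|\Lambda}{T}}\right),\qquad \Lambda=|S|+\ln\frac{|S||A|T}{\delta}.$$
*The implied constant is absolute.*

**Proof:** Since $l_T\le1$ and $\alpha\ge0$, we may assume $T\ge|S||A|$. Suppose that all intervals are consistent.

First, $V_t\ge V_\Gamma$ for all $t$. This holds at $t=1$. If it holds at $t$, then every action satisfies
$$Q_t(a)\ge\min\{H,\ R(s_t,a)+(P\,\Gamma(V_\Gamma))(s_t,a)\}.$$
So $Q_t(a_t)\ge V_\Gamma(s_t)$, and the claim holds at $t+1$.

Let $v_t=V_{t+1}(s_t)$. Lemma 2 for $w^H$ and the monotonicity of $U_\Gamma$ give
$$V_w(s_t)\le\tau_H+U_\Gamma(v_t)\le\tau_H+\alpha+v_t-\Gamma(v_t). \tag{5}$$
Let $\beta_t=H$ if $(s_t,a_t)$ is untried, and let $\beta_t=2\epsilon^R_n+H\epsilon^P_n$ if it has been tried $n\ge1$ times. Since $\Gamma$ takes values in $[0,H]$, consistency gives
$$v_t\le Q_t(a_t)\le R(s_t,a_t)+(P\,\Gamma(V_t))(s_t,a_t)+\beta_t. \tag{6}$$
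Define
$$Y_t=R(s_t,a_t)+(P\,\Gamma(V_t))(s_t,a_t)-r_t-\Gamma(V_t(s_{t+1})).$$
Equations 5 and 6 yield
$$V_w(s_t)-r_t\le\alpha+\tau_H+\beta_t+Y_t+\big[\Gamma(V_t(s_{t+1}))-\Gamma(v_t)\big].$$

We sum the last three terms over $t\le T$, running the algorithm for one extra step to define $v_{T+1}$.

Because $\Gamma$ is 1-Lipschitz, the bracket is at most $\Gamma(v_{t+1})-\Gamma(v_t)+\|V_t-V_{t+2}\|_1$. Each coordinate of $V_t$ is nonincreasing and stays in $[0,H]$. The brackets therefore sum to at most $(2|S|+1)H$.

Using $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ for each pair, followed by the Cauchy–Schwarz inequality,
$$\sum_t\beta_t\le|S||A|H+O\big(H\sqrt{|S||A|T\Lambda}\big).$$

Without any conditioning on consistency, the $Y_t$ are martingale differences bounded by $H+1$. By Azuma's inequality, their sum is at most $(H+1)\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$.

Take a union bound, divide by $T$, and apply Equation 1. □

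Choose $H$ with $\tau_H\le\epsilon$, and take a curve for $w^H$ from Proposition 1 or 2. By Equation 2, the algorithm has $l_T\le\lambda(w)+4\epsilon$ with probability at least $1-\delta$ after $T=\tilde O(|S|^2|A|H^2/\epsilon^2)$ steps. No mixing or connectivity assumption is needed. By Proposition 1 and Equations 1 and 2, no algorithm can guarantee a loss below $\lambda(w)$, for any length of run.

## 6. Nonincreasing Discounts

Without further assumptions, $\lambda(w)$ can be close to 1. Put all the weight on delay $k$, and consider a task that pays 1 after $k$ unpaid steps and can be restarted at any time. Then $V_w\equiv1$, while the long-run average reward is at most $1/(k+1)$.

This section gives the sharp bound when earlier rewards count at least as much as later ones. Let $w$ be a nonincreasing discount. The case $w_0=1$ is geometric, so assume $w_0<1$.

### 6.1. An Explicit Curve

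Let $q_j=\prod_{i<j}(1-w_i)$ and $q_\infty=\lim_j q_j$, so that $0<q_\infty<1/e$. For real $D\ge0$, let $q(D)$ be the linear interpolation of the $q_j$. It is nonincreasing and convex, because $q_j-q_{j+1}=w_jq_j$ is nonnegative and nonincreasing.

Let $Z$ be the continuous function on $[0,\infty)$ with $Z(0)=0$ and slope $q_j$ on $[j,j+1]$. It is increasing, unbounded, concave and 1-Lipschitz. Define a continuous function $\Gamma$ by $\Gamma(0)=0$ and
$$\Gamma'(z)=1-w_j\qquad\text{for } Z(j)<z<Z(j+1).$$
Since $w$ is nonincreasing, the restriction of $\Gamma$ to any interval $[0,H]$ is a discount curve.

The function $b$ has slope $w_j$ between $Z(j)$ and $Z(j+1)$, so it rises there by $q_j-q_{j+1}$. Also, $Z(D+1)-Z(D)=q(D)$. Hence
$$b(Z(D))=1-q(D),\qquad \Gamma(Z(D))=Z(D+1)-1. \tag{7}$$
Writing $z_k=Z(D_k)$ turns Equation 4 into
$$1-c_k\ge Z(D_{k+1}+1)-Z(D_k). \tag{8}$$
Thus funds $Z(j)$ pay for $j$ steps of full consumption, and the marginal discount rate at that level is $w_j$. The agent becomes more patient as its prospects improve.

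**Lemma 6** *For the weights $w^H$, this curve has gap at most $q_H-\tau_H$ everywhere.*

**Proof:** Take any plan and let $E_k=k+D_k$. This is the date at which funds would run out under full consumption. We claim that
$$q(E_k)-q(E_{k+1})\le w_k(1-c_k).$$
If $E_{k+1}\le E_k$, the left side is nonpositive. Otherwise,
$$
\begin{aligned}
q(E_k)-q(E_{k+1})&\le w_k\big(Z(E_{k+1})-Z(E_k)\big)\\
&\le w_k\big(Z(E_{k+1}-k)-Z(E_k-k)\big)\\
&\le w_k(1-c_k).
\end{aligned}
$$
The first step uses Equation 7, the bound $E_k\ge k$, and the fact that $b$ has slope at most $w_k$ beyond $Z(k)$. The second uses concavity of $Z$. The third is Equation 8.

Sum over $k<H$ and use $q(E_H)\le q_H$ to obtain
$$\sum_{k<H}w_kc_k\le1-\tau_H-q(D_0)+q_H=b(z_0)+q_H-\tau_H.\qquad\square$$

### 6.2. The Sharp Constant

The same curve is nearly optimal whenever the weight is spread over many time scales. We measure this by
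$$\rho=\sup_k\,(k+1)w_k\in(0,1].$$
The hyperbolic discount, with $w_k\propto1/(k+1)$ for $k<N$ and zero afterward, has $\rho\le1/\ln N$. The infinite discount $w_k\propto(k+1)^{-\beta}$, with $\beta>1$, has $\rho\le\beta-1$.

**Proposition 4** *Every nonincreasing discount satisfies*
$$\frac1e-\rho\Big(6+\ln\frac2\rho\Big)\ \le\ \lambda(w)\ \le\ \prod_{k\ge0}(1-w_k)\ <\ \frac1e.$$
*In particular, the supremum of $\lambda(w)$ over nonincreasing discounts is $1/e$, and the hyperbolic discount of horizon $N$ has $\lambda(w)=1/e-O(\ln\ln N/\ln N)$.*

**Proof:** The case $w_0=1$ is immediate. Otherwise, Lemmas 3 and 6 and Equation 2 give $\lambda(w)\le q_H$ for every $H$. This proves the upper bound.

For the lower bound, assume $\rho\le1/4$, since the claim is trivial otherwise. Let $a\ge1$ be the least integer with $q_a\le1-\rho$. The sequence $q_j$ falls by at most $\rho$ per step, so $q_{a+1}\ge1-3\rho$. Fix $H\ge a$. We will apply Lemma 4 to $w^H$ with $I=[Z(a),Z(H)]$.

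Consider funds $Z(D)$ with $a\le D\le H$, and let $m=\lfloor D-a\rfloor$. The saver consumes fully for $m$ steps and then rebuilds its funds slowly:
$$
D_k=\begin{cases}D-k,&k\le m,\\ \min\{H,\ D_m+\rho(k-m)\},&k>m,\end{cases}
\qquad
c_k=\begin{cases}1,&k<m,\\ 1-q(D_k)-\rho,&k\ge m.\end{cases}
$$
Every $D_k$ lies in $[a,H]$, so $c_k\in[0,1]$. Equation 8 holds with equality for $k<m$. It holds for $k\ge m$ because $Z(D_k+\rho+1)-Z(D_k)\le q(D_k)+\rho$.

We next compare $q(D_k)$ with $q_k$. The indices $m\le k<2m$ have total weight at most $mw_m\le\rho$. Now let $2m\le k<H$. If $D_k\ge k$, then $q(D_k)\le q_k$. Otherwise $D_k<H$, so $D_k\ge1+\rho k/2$. The integer $j=\lfloor D_k\rfloor\ge1$ is then at least $\rho k/2$, and
$$q(D_k)-q_k\le\sum_{i=j}^{k-1}w_i\le\rho\ln\frac kj\le\rho\ln\frac2\rho.$$
Since $\sum_{k=m}^{H-1}w_kq_k=q_m-q_H$, it follows that
$$\sum_{k<H}w_k(1-c_k)\le q_m-q_H+2\rho+\rho\ln\frac2\rho.$$

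Because $D<m+a+1$ and $q$ is nonincreasing and convex,
$$q_m-q(D)\le q_m-q_{m+a+1}\le1-q_{a+1}\le3\rho.$$
By Equation 7, the plan therefore has value at least
$$b(Z(D))+q_H-\tau_H-5\rho-\rho\ln\frac2\rho.$$
Apply Lemma 4 and Equation 2, and let $H\to\infty$. This gives $\lambda(w)\ge q_\infty-5\rho-\rho\ln(2/\rho)$.

Finally, $\ln(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, and $w_k\le\rho$. So $q_\infty\ge e^{-1-\rho}\ge1/e-\rho$. □

### 6.3. Comparison with a Fixed Discount Factor

One could instead replace $w$ by a well-chosen geometric discount. For the discounts above, every such choice is nearly as bad as possible.

**Proposition 5** *For every discount $w$, every $\gamma\in[0,1)$ and every $\epsilon>0$, there are a deterministic MDP and a start state at which stationary $\gamma$-optimal policies have, for all $T$,*
$$L_T\ge\sum_k(w_k-g^\gamma_k)^+-\epsilon.$$
*If $w$ is nonincreasing, this sum is at least $1-\rho\,(3+2\ln(2/\rho))$ for every $\gamma$.*

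**Proof:** Let $K=\{k<H:w_k>g_k^\gamma\}$ and $p=\sum_{k\in K}g^\gamma_k<1$. In the start state, the agent may stay and receive $p+\eta$, where $0<\eta\le1-p$. It may instead enter a chain that pays 1 at the delays in $K$ and 0 at all other delays. Staying is strictly better under $g^\gamma$, and it loses at least $\sum_{k\in K}w_k-p-\eta$ per step. Take $H$ large and $\eta$ small.

For the second claim, the sum equals $1-\sum_k\min\{w_k,g^\gamma_k\}$. Let $h=1/(1-\gamma)$. The indices with $k+1\le\rho h$ have $g^\gamma$-weight at most $\rho$. Those with $k\ge h/\rho$ have $g^\gamma$-weight at most $e^{-1/\rho}\le\rho$. The others satisfy $\rho h<k+1<2h/\rho$, so their $w$-weight is at most $\rho(1+\ln(2/\rho^2))$. Adding the three bounds proves the claim. □

## 7. Earning a Fraction of the Benchmark

When rewards are small, a multiplicative guarantee is more informative than an additive one. Since $V_{\theta w}=\theta V_w$, the condition $\lambda(\theta w)=0$ says that, in every MDP, the agent's long-run average reward can match $\theta$ times the average of $V_w(s_t)$, to any accuracy. For this kind of guarantee, ordinary discounting is optimal.

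**Proposition 6** *Let $w$ be any discount and let $0<\theta\le1$. Then $\lambda(\theta w)=0$ if and only if $\theta w\le g^\gamma$ termwise for some $\gamma\in[0,1)$. The largest fraction that can be guaranteed is therefore*
$$\kappa(w)=\max_{0\le\gamma<1}\ \inf_{k:\,w_k>0}\frac{(1-\gamma)\gamma^k}{w_k}.$$
*In particular, $\lambda(w)=0$ if and only if $w$ is geometric.*

**Proof:** If $\theta w\le g^\gamma$, then $0\le\lambda(\theta w)\le\lambda(g^\gamma)=0$.

Suppose that no geometric discount dominates $\theta w$. The set of multipliers of $w$ for which such domination holds is closed. This follows from compactness of $[0,1]$, since a limit $\gamma=1$ forces the multiplier to be zero. So there is $\theta'\in(0,\theta)$ such that no geometric discount dominates $u=\theta'w$. Define
$$y_0=1,\qquad y_{m+1}=y_m-\max_{0\le k\le m}u_ky_{m-k}.$$

We claim that some $y_m$ is nonpositive. The argument follows the ratio method for delay difference equations (Erbe & Zhang, 1989). If every $y_m$ were positive, the ratios $p_m=y_{m+1}/y_m$ would lie in $(0,1]$ and satisfy
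$$(1-p_m)\,p_{m-1}\cdots p_{m-k}\ge u_k\qquad(k\le m).$$
Let $\gamma=\limsup_mp_m$, and pass to a subsequence along which $p_m\to\gamma$. We obtain $(1-\gamma)\gamma^k\ge u_k$ for every $k$. Since $u\ne0$, we have $\gamma<1$, which contradicts the choice of $u$.

Let $n+1$ be the first index with $y_{n+1}\le0$, so that $1=y_0\ge\dots\ge y_n>0$. Build an MDP on the states $0,\dots,n$, starting at $n$. In state $m$, the action *harvest* pays $y_m$ and returns to $n$. The action *wait* pays 0 and leads to $m-1$. In state 0, both actions harvest. Waiting $k$ steps and then harvesting shows that
$$V_u(m)\ge\max_{k\le m}u_ky_{m-k}=y_m-y_{m+1}.$$

A cycle that harvests at $m$ visits $n,\dots,m$ and earns $y_m$. The values $V_u$ along it sum to at least $y_m-y_{n+1}\ge y_m$. Its total loss against $V_{\theta w}$ is therefore at least $(\theta/\theta'-1)y_n$. Cycles have at most $n+1$ steps, and an unfinished cycle has nonnegative loss. Hence
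$$\lambda(\theta w)\ge\frac{(\theta/\theta'-1)\,y_n}{n+1}>0.$$

For the last claim, take $\theta=1$. One discount dominates another only if the two are equal. □

For the uniform window of $H$ steps, the maximum is at $\gamma=1-1/H$, and
$$\kappa(w)=(1-1/H)^{H-1}\longrightarrow1/e.$$
The familiar rule of matching a horizon $H$ with the discount factor $1-1/H$ is thus exactly optimal in this sense. Any learner whose $\gamma$-discounted average loss vanishes attains the fraction. For a discount with an infinite power-law tail, $\kappa(w)=0$, so no positive fraction can be guaranteed even when the MDP is known.

## 8. Conclusion

Average loss remains meaningful when the agent's successive plans disagree, and its minimax value measures the cost of that disagreement. For a finite-horizon discount, a stationary policy attains this value by replacing the discount factor with a convex curve. The same curve can be combined with MBIE's confidence intervals to approach the value in an unknown MDP. For nonincreasing discounts, the cost is always below $1/e$, and long hyperbolic discounts come arbitrarily close to it.

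Two questions remain open. We have not determined the optimal rate at which a learner approaches $\lambda(w)$; in the geometric case, better rates than that of Proposition 3 are known. Also, our hard MDPs grow with the desired accuracy, and the minimax loss for a fixed number of states is unknown.

## References

Alexander, W. H., & Brown, J. W. (2010). Hyperbolically discounted temporal difference learning. *Neural Computation*, 22, 1511–1527.

Bayraktar, E., Huang, Y.-J., Wang, Z., & Zhou, Z. (2023). Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227.

Efroni, Y., Merlis, N., Ghavamzadeh, M., & Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*.

Erbe, L. H., & Zhang, B. G. (1989). Oscillation of discrete analogues of delay equations. *Differential and Integral Equations*, 2, 300–309.

Fedus, W., Gelada, C., Bengio, Y., Bellemare, M. G., & Larochelle, H. (2019). Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865.

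He, J., Zhou, D., & Gu, Q. (2021). Nearly minimax optimal reinforcement learning for discounted MDPs. *NeurIPS*.

Kakade, S. M. (2003). *On the sample complexity of reinforcement learning*. Doctoral dissertation, University College London.

Kleinberg, J., & Oren, S. (2014). Time-inconsistent planning: A computational problem in behavioral economics. *ACM EC*.

Koopmans, T. C. (1960). Stationary ordinal utility and impatience. *Econometrica*, 28, 287–309.

Lattimore, T., & Hutter, M. (2011). Time consistent discounting. arXiv:1107.5528.

Liu, S., & Su, H. (2020). Regret bounds for discounted MDPs. arXiv:2002.05138.

Strehl, A. L., Li, L., & Littman, M. L. (2006). Incremental model-based learners with formal learning-time guarantees. *UAI*.

Strehl, A. L., & Littman, M. L. (2005). A theoretical analysis of model-based interval estimation. *ICML*.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23, 165–180.

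van Hasselt, H., Quan, J., Hessel, M., Xu, Z., Borsa, D., & Barreto, A. (2019). General non-linear Bellman equations. arXiv:1907.03687.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., & Weinberger, M. J. (2003). *Inequalities for the L1 deviation of the empirical distribution*. Technical report, Hewlett-Packard Laboratories.

Zamir, G., Zurek, M., & Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
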